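# Sharp Worst-Case Laws for Force Propagation and Inertial Coupling in Planar, Ball-Jointed and Generically Hinged Chains of Identical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive constrained dynamics algorithms carry a constraint along a kinematic chain with the extended force propagator. We determine how large this propagator, and the end-to-end block of the inverse operational-space inertia matrix, can be for a chain of $n$ identical links with positive definite inertia. The worst case is taken over all configurations, ignoring joint limits and self-collision, and is found up to constants that depend on the link. For planar chains the two quantities have orders $1$ and $1/n$. For ball joints they have orders $n^{(1-\nu)/2}$ and $n^{-\nu}$, where $\nu\in(0,1]$ is an explicit function of one link. Both results assume that a link's two joint centres are distinct, and $\nu=1$ exactly when the centre of mass lies on the line through them. For spatial hinges with skew consecutive axes and nonzero link offset, the orders are $n^{3/2}$ and $1$, so the worst-case coupling between the two ends does not decay with length. We also give a decay bound with explicit constants for planar and ball-jointed chains of unequal links.

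## I. Introduction

Gauss' principle turns the forward dynamics of a kinematic chain into a linear quadratic regulator (LQR) problem in which the link index plays the role of time. Sathya, Bruyninckx, Decré and Pipeleers [1] use this equivalence to derive and extend the Popov–Vereshchagin (PV) solver [2]. Two matrices are central to their account. The extended force propagator (EFP) transports constraint forces towards the base, and its transpose is the regulator's closed-loop transition matrix. The inverse operational-space inertia matrix (OSIM) couples the constraints to one another, and they identify it with the dual Hessian.

It is then natural to ask whether this regulator is stable. In mechanical terms, *how strongly can one end of a long chain feel the other?* A straight chain of $n$ unit point masses suggests an answer. A unit pull at one end accelerates the other by $1/n$, and driving one end along the chain gives the other the same acceleration. One might expect every other configuration to transmit less. We show that this expectation gives the correct orders for identical links in the plane, but generically fails in space.

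### A. Related work

The articulated-body algorithm [3], the EFP algorithm [4] and the solvers of [1] concern the cost of computing these matrices. The later PV-OSIMr algorithm [5] reaches the optimal order for the inverse OSIM. Our concern is their size. The related growth in the condition number of the joint-space inertia matrix was studied empirically in [6].

In optimal control, sensitivities decay exponentially along the horizon under uniform controllability and suitable convexity or observability assumptions [7], [8]. A chain loses uniform controllability near singular configurations, so these theorems give no bound over the whole configuration space.

The closest configuration-independent estimates that we know are Preston's bounds on the tension Green function for equal point masses on massless rods [9, Prop. 3.3, Rem. 3.4]. That model has neither rotational link inertia nor spatial hinges, which cause the effects found here. Length-independent disturbance bounds are also known for one-dimensional mass chains with passive connections [10]. The amplification in a cracking whip [11] develops over time, whereas ours is instantaneous. We know of no earlier determination of the worst-case orders for chains of rigid bodies.

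Several tools are borrowed. Bounding energy growth by a monotonicity formula, with an exponent that is the inverse square root of an anisotropy ratio, parallels the work of Piccinini and Spagnolo on elliptic equations [12]. We use a storage function in the sense of Willems [13], obtained from Finsler's lemma [14]. The description of singular configurations by reciprocal wrenches is classical [15].

### B. Contributions

*1) Exact exponents for ball joints and planar hinges:* For identical links with distinct joint centres, we prove matching upper and lower bounds. With ball joints, any offset of the centre of mass from the joint line permits unbounded amplification at the free tip.

*2) Unequal links:* For these two joint types we prove a power-law bound with explicit constants, for arbitrary link masses and sizes.

*3) No decay for generic spatial hinges:* For every link with skew hinge axes and nonzero offset, the elementary energy bounds on both matrices are attained up to constants by a choice of joint angles.

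### C. Organization

Section II states the main theorem. Section III proves it for ball joints and planar hinges, Section IV interprets that result, and Section V treats unequal links. Section VI handles spatial hinges. Sections VII and VIII discuss limitations and conclude.

## II. Background

### A. Notation and convention

Links are numbered in the order of the backward sweep. Link $1$ is the free tip, and joint $k$, with motion subspace $S_k$, connects links $k$ and $k+1$. All quantities are expressed in one inertial frame. We set velocities, gravity and joint torques to zero, since they do not enter the EFP or the OSIM.

A spatial acceleration $\mathbf a$ has angular part $\boldsymbol\omega$ and linear part $\mathbf a(\mathbf p)$ at the point $\mathbf p$. A wrench $\mathbf f$ has resultant $\mathbf F$ and moment $\mathbf N(\mathbf p)=\mathbf N(\mathbf 0)+\mathbf F\times\mathbf p$. Their pairing is $\mathbf f^T\mathbf a=\mathbf F\cdot\mathbf a(\mathbf p)+\mathbf N(\mathbf p)\cdot\boldsymbol\omega$.

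A link has mass $m>0$, centre of mass $\mathbf c$ and central rotational inertia $I\succ0$. With $\mathbf v:=\mathbf a(\mathbf c)$, the spatial inertia $H_k$ of link $k$ defines the norm

$$\|\mathbf a\|_k^2:=\mathbf a^TH_k\mathbf a=m|\mathbf v|^2+\boldsymbol\omega^TI\boldsymbol\omega .$$

For identical links we take $m=1$ in the proofs. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the link.

### B. Gauss' principle

Accelerations are *admissible* if $\mathbf a_{k+1}=\mathbf a_k+S_k\ddot{\mathbf q}_k$ for all $k$. Define

$$\varepsilon_k:=\|\mathbf a_k\|_k^2,\qquad E_k:=\sum_{j\le k}\varepsilon_j,\qquad \mathbf f_k:=\sum_{j\le k}H_j\mathbf a_j .$$

We call $E_k$ the energy. When $\mathbf a_n$ is prescribed, Gauss' principle selects the admissible minimizer of $E_n$, which we call a *response*. It is characterized by

$$S_k^T\mathbf f_k=0 \tag{1}$$

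for $k<n$. It satisfies $\mathbf a_1=P^T\mathbf a_n$, where $P$ is the EFP through the $n-1$ joints [1, Sec. IV].

A *tail of length $k$* consists of links and joints $1,\dots,k$ in some configuration, with admissible accelerations satisfying (1) at all $k$ joints. The first $k<n$ links of a chain form a tail whenever they carry no external load. A tail is also a response of a $k$-link chain. Induction with (1) gives

$$E_k=\mathbf f_k^T\mathbf a_k . \tag{2}$$

For the floating chain, let $J_i$ be the Jacobian of link $i$ and let $M=\sum_iJ_i^TH_iJ_i$. Put

$$\Omega_{ij}:=J_iM^{-1}J_j^T,\qquad \Pi_{ij}:=H_i^{1/2}\Omega_{ij}H_j^{1/2}.$$

Constraints $K_i,K_j$ on links $i,j$ contribute the block $K_i\Omega_{ij}K_j^T$ to the inverse OSIM. The matrix $\Pi$ is an orthogonal projection. For disjoint sets of links $X,Y$, the block $\Pi_{XY}$ is also a block of $\Pi-\frac12\mathbf 1$, so $\|\Pi_{XY}\|\le\frac12$.

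**Lemma 1.** Let $i\le k<j$. Suppose that links $1,\dots,i$ hold at most a fraction $\theta$ of the energy of any tail on links $1,\dots,k$. Suppose that, counting from the other end, links $j,\dots,n$ hold at most a fraction $\theta'$ of the energy of any tail on links $k+1,\dots,n$. Then $\|\Pi_{ij}\|\le\frac12\sqrt{\theta\theta'}$.

*Proof.* Let $X=\{1,\dots,k\}$ and $Y=\{k+1,\dots,n\}$. A load on link $j$ leaves $X$ unloaded, so $\|\Pi_{ij}\|\le\sqrt\theta\,\|\Pi_{Xj}\|$. A load on $X$ leaves $Y$ unloaded, so $\|\Pi_{jX}\|\le\sqrt{\theta'}\,\|\Pi_{YX}\|$. The claim follows because $\Pi$ is symmetric. ∎

### C. Problem formulation and main result

Define the worst-case *gain* and *coupling* as suprema over all configurations:

$$G_n:=\sup\big\|H_1^{1/2}P^TH_n^{-1/2}\big\|,\qquad \Gamma_n:=\sup\|\Pi_{1n}\| .$$

Thus $G_n$ is the largest ratio $\|\mathbf a_1\|_1/\|\mathbf a_n\|_n$ in a response.

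Consider a link with ball joints at $\mathbf p^-$, on the tip side, and at $\mathbf p^+$. Write $\mathbf p^+-\mathbf p^-=\ell\mathbf e$ with $\ell>0$ and $|\mathbf e|=1$, and let $\mathbf g:=\frac12(\mathbf p^-+\mathbf p^+)-\mathbf c$. Define

$$\beta:=\sup_{\boldsymbol\omega\times\mathbf e\neq\mathbf 0}\frac{\big(\mathbf e\cdot(\boldsymbol\omega\times\mathbf g)\big)^2}{\dfrac{\boldsymbol\omega^TI\boldsymbol\omega}{m}+\dfrac{\big((\boldsymbol\omega\times\mathbf e)\cdot(\boldsymbol\omega\times\mathbf g)\big)^2}{|\boldsymbol\omega\times\mathbf e|^2}},\qquad \nu:=\frac1{\sqrt{1+\beta}} . \tag{3}$$

Exchanging the two joints leaves $\beta$ unchanged. Also, $\beta=0$ exactly when $\mathbf g\times\mathbf e=\mathbf 0$, that is, when the centre of mass is on the joint line.

**Theorem 1.** For a chain of $n$ copies of one link, with no joint limits or collision constraints, the following hold as $n\to\infty$.

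| Joints | $G_n\asymp$ | $\Gamma_n\asymp$ |
|---|---|---|
| (i) Planar hinges with distinct centres, motion in the plane, no mirrored copies | $1$ | $n^{-1}$ |
| (ii) Ball joints with distinct centres | $n^{(1-\nu)/2}$ | $n^{-\nu}$ |
| (iii) Spatial hinges whose Denavit–Hartenberg length $\ell$, offset $d$ and twist $\alpha$ satisfy $\ell d\sin\alpha\ne0$ | $n^{3/2}$ | $1$ |

In case (ii), and in case (i) with $\nu:=1$, every configuration also satisfies

$$\|\Pi_{ij}\|\le C\left(\frac{i\,(n+1-j)}{j\,(n+1-i)}\right)^{\nu/2},\qquad i<j. \tag{4}$$

## III. Derivation for ball joints and planar hinges

### A. A single link

In a tail, (1) says that $\mathbf f_k$ is a pure force $\mathbf F_k$ through the centre of joint $k$. Let $\mathbf u_k$ be the acceleration of that centre. By (2) and the Cauchy–Schwarz inequality,

$$E_k=\mathbf F_k\cdot\mathbf u_k,\qquad |\mathbf F_k|^2\le kE_k . \tag{5}$$

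For one link with energy $\varepsilon$, write $\mathbf F^\pm$ and $\mathbf u^\pm$ for the values at $\mathbf p^\pm$. The Newton–Euler equations are

$$\mathbf F^+=\mathbf F^-+\mathbf v,\qquad \ell\,\mathbf e\times\mathbf F^-=I\boldsymbol\omega-(\mathbf p^+-\mathbf c)\times\mathbf v . \tag{6}$$

Decompose $\mathbf F^-=t\mathbf e+\mathbf s$ with $\mathbf s\perp\mathbf e$, and set

$$U:=\mathbf e\cdot\mathbf u^-=\mathbf e\cdot\mathbf u^+,\qquad \xi:=\mathbf e\cdot\mathbf v,\qquad \zeta:=U-\xi=\mathbf e\cdot(\boldsymbol\omega\times\mathbf g).$$

Equation (6) leaves the tension $t$ free and makes $\mathbf s$ a linear function of $\mathbf a$. Hence $\mathbf s$, $\mathbf v$ and $\mathbf u^\pm$ are all $O(\sqrt\varepsilon)$, and

$$\mathbf F^-\cdot\mathbf u^-=tU+O(\varepsilon),\qquad |\mathbf F^+|^2-|\mathbf F^-|^2=2t\xi+O(\varepsilon). \tag{7}$$

For ball joints, (6) is solvable for the forces exactly when the right side of its second equation is perpendicular to $\mathbf e$. This defines a five-dimensional space $\mathcal V$ of accelerations, the $H$-orthogonal complement of the spin about the joint line. The map $\mathbf a\mapsto(\mathbf u^-,\mathbf u^+)$ is a bijection from $\mathcal V$ to the pairs with equal $\mathbf e$-components.

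For any $\beta>0$, $\nu=(1+\beta)^{-1/2}$ and real $\xi,\zeta,\rho$, the relation $\beta\nu^2=1-\nu^2$ gives

$$\xi^2+\frac{\zeta^2}\beta-\rho\big((1+\nu)\xi+\nu\zeta\big)+\frac{1+\nu}2\rho^2=\Big(\xi-\frac{1+\nu}2\rho\Big)^2+\frac1\beta\Big(\zeta-\frac{\beta\nu}2\rho\Big)^2 . \tag{8}$$

**Lemma 2.** For a ball-jointed link:

(a) There is a real $\lambda$ such that, for all $\mathbf a$ and $\rho$,

$$\varepsilon+\lambda\big(|\mathbf u^+|^2-|\mathbf u^-|^2\big)-\rho(\xi+\nu U)+\tfrac{1+\nu}2\rho^2\ge0 .$$

(b) If $\beta>0$, some $\mathbf a^*\in\mathcal V$ has $|\mathbf u^+|=|\mathbf u^-|$, $U=1$, $\xi=\nu$ and $\varepsilon=2\nu^2/(1+\nu)$.

*Proof.* If $\beta=0$, then $\zeta\equiv0$ and $\nu=1$, and (a) holds with $\lambda=0$ because $\varepsilon\ge\xi^2$. Let $\beta>0$, and put

$$Q:=|\mathbf u^+|^2-|\mathbf u^-|^2=2\ell\,(\boldsymbol\omega\times\mathbf e)\cdot(\mathbf v+\boldsymbol\omega\times\mathbf g).$$

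We have $\varepsilon-\xi^2=\boldsymbol\omega^TI\boldsymbol\omega+|\mathbf v-\xi\mathbf e|^2$. Minimizing this over $\mathbf v$ subject to $Q=0$ gives the denominator in (3), while $\boldsymbol\omega\parallel\mathbf e$ gives $\zeta=0$. Therefore

$$\beta=\max\{\zeta^2/(\varepsilon-\xi^2):\ Q=0,\ \varepsilon>\xi^2\}.$$

The maximum is attained. Indeed, a translation along $\mathbf e$ changes none of $Q$, $\zeta$ and $\varepsilon-\xi^2$, so we may restrict to $\xi=0$ and $\varepsilon=1$.

We use the following form of Finsler's lemma [14]: if a quadratic form $Q$ takes both signs, and a quadratic form $R$ is nonnegative on $\{Q=0\}$, then $R+\lambda Q\ge0$ for some real $\lambda$. Rotations about $\mathbf p^-$ and $\mathbf p^+$ show that our $Q$ takes both signs. Thus $\varepsilon+\lambda Q\ge\xi^2+\zeta^2/\beta$ for some $\lambda$, and (8) gives (a).

For (b), take a maximizer with $\xi=0$ and $\zeta=1-\nu$. It lies in $\mathcal V$, since removing a spin component would lower $\varepsilon$ without changing $\xi$ or $\mathbf u^\pm$. Add the translation $\nu\mathbf e$, which also lies in $\mathcal V$. Then $U=1$ and $\varepsilon=\nu^2+(1-\nu)^2/\beta=2\nu^2/(1+\nu)$. ∎

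### B. A monotonicity formula

**Lemma 3.** In cases (i) and (ii), every tail of length $k$ satisfies $E_j\le C(j/k)^\nu E_k$ for $1\le j\le k$.

*Proof.* For ball joints define

$$\Phi_i:=E_i-\frac{|\mathbf F_i|^2}{2i}+\lambda|\mathbf u_i|^2,\qquad W_i:=i^{-\nu}\Phi_i .$$

For $i<k$, apply the single-link notation to link $i+1$. Put $\rho:=t/i$ and $\delta_i:=\varepsilon_{i+1}/i+E_i/i^2$. By (5), $|\mathbf F_i|\sqrt{\varepsilon_{i+1}}/i^2\le\delta_i$. Using (5) and (7),

$$\begin{aligned}
\Phi_{i+1}-\Phi_i&=\varepsilon+\lambda Q-\rho\xi+\frac{|\mathbf F_i|^2}{2i^2}+O(\delta_i),\\
\big((1+1/i)^\nu-1\big)\Phi_i&=\nu\rho U-\frac{\nu|\mathbf F_i|^2}{2i^2}+O(\delta_i).
\end{aligned}$$

The difference of the left sides is $(i+1)^\nu(W_{i+1}-W_i)$. Since $|\mathbf F_i|^2/i^2\ge\rho^2$, Lemma 2(a) gives

$$W_{i+1}-W_i\ge-Ci^{-\nu}\delta_i . \tag{9}$$

In the plane, $\omega$ and cross products are scalars, and $\zeta=h\omega$ for a constant $h$ of the link. Take $\nu=1$ and replace $\lambda|\mathbf u_i|^2$ in $\Phi_i$ by $h(\mathbf F_i\times\mathbf u_i)/(\ell i)$. We have

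$$\mathbf F^+\times\mathbf u^+-\mathbf F^-\times\mathbf u^-=\ell\omega t+O(\varepsilon).$$

The new term therefore contributes $\rho\zeta+O(\delta_i)$ to the first expansion, in place of $\lambda Q$, and $O(\delta_i)$ to the second. The main terms of the difference are at least $\varepsilon-2\rho\xi+\rho^2\ge0$, so (9) holds again.

Fix a large integer $k_0$. The lemma is immediate for $k\le k_0$. Otherwise, let $B$ be the maximum of $E_i/i^\nu$ over $k_0\le i\le k$, attained at $i=r$. It suffices to show $B\le CE_k/k^\nu$, because $E_j\le E_{k_0}$ for $j<k_0$. We may assume $r<k$.

Maximality gives $\varepsilon_{r+1}\le B((r+1)^\nu-r^\nu)\le Br^{\nu-1}$, and so $|\mathbf u_r|^2\le CBr^{\nu-1}$. For either definition of $\Phi$, (5) now yields

$$W_r\ge B/2-CB/r,\qquad W_k\le CE_k/k^\nu .$$

On each range $2^sr\le i<2^{s+1}r$ with $i<k$, the terms $\varepsilon_{i+1}$ sum to at most $B(2^{s+1}r)^\nu$. Together with $E_i\le Bi^\nu$, this gives $\sum_{i=r}^{k-1}i^{-\nu}\delta_i\le6B/r$. Summing (9), we obtain

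$$B\,(1/2-C/k_0)\le CE_k/k^\nu$$

with $C$ independent of $k_0$. Choose $k_0\ge4C$. ∎

### C. Upper bounds

The first $n-1$ links of a response form a tail. By (5), $E_{n-1}\le n|\mathbf u_{n-1}|^2\le Cn\varepsilon_n$. Lemma 3 then gives $\varepsilon_1\le Cn^{1-\nu}\varepsilon_n$, which is the upper bound on $G_n$.

For (4), let $k$ be the integer in $[i,j-1]$ closest to $\lfloor n/2\rfloor$. Then $k\ge j/3$ and $n-k\ge(n+1-i)/2$. Apply Lemma 3 from both ends, followed by Lemma 1. The case $i=1$, $j=n$ is the upper bound on $\Gamma_n$.

### D. Lower bounds

Fix a configuration of $k$ links, prescribe $\mathbf u_k=\mathbf u$, and minimize $E_k$. The minimizer is a tail, and it depends linearly on $\mathbf u$. Write

$$\mathbf F_k=A\mathbf u,\qquad E_k=\mathbf u^TA\mathbf u,\qquad H_1^{1/2}\mathbf a_1=T\mathbf u .$$

The apparent mass $A$ is symmetric positive definite. Comparison with a rigid translation gives $A\preceq k\mathbf 1$.

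**Lemma 4.** For every $k$, some configuration has $\|T\|\ge k^{(1-\nu)/2}/C$.

*Proof.* In a straight configuration, all links have the same $\mathbf e$ and the same $U$. Taking $\mathbf u=\mathbf e$ gives $\varepsilon_j\ge1/C$ for every $j$. Hence $\|T\|\ge1/C$ and $\|A\|\ge k/C$. This settles the case $\nu=1$, and all bounded $k$.

Now consider ball joints with $\beta>0$. To a pair $(\mathbf F,\mathbf u)$ with $\mathbf F\cdot\mathbf u>0$ attach two invariants: the angle between the vectors, and $\mu:=|\mathbf F|^2/(\mathbf F\cdot\mathbf u)$. Two pairs with the same invariants differ by a rotation and a common positive factor. So if $(\mathbf F^-,\mathbf u^-)$ in a solution of (6) has the same invariants as the last joint of a tail, that solution can be rotated, rescaled and appended to the tail.

*Step 1: a seed.* Take a straight chain of $k_1$ links, and let $\mathbf u$ be a top eigenvector of $A$. At its last joint the angle is zero and $\mu=\|A\|\ge k_1/C$. If $U$ were zero, then $\mathbf F_{k_1}\perp\mathbf e$. Equation (6) would give $|\mathbf F_{k_1}|^2\le C\varepsilon_{k_1}$, and hence $\mu\le C$. For large $k_1$ we therefore have $U\ne0$, so $\mathbf a_1\ne\mathbf 0$.

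*Step 2: one link with prescribed angles.* Fix $\bar{\mathbf a}\in\mathcal V$ with $\bar U=1$. For small $\tau$, we seek $\mathbf a\in\mathcal V$ with $U=1$ such that

$$\mathbf u^\pm=\frac{R^\pm\bar{\mathbf u}^\pm}{\mathbf e\cdot R^\pm\bar{\mathbf u}^\pm}.$$

Here $R^-$ and $R^+$ are the smallest rotations taking $\mathbf e$ to the directions of $\mathbf e+\tau\mathbf s$ and $\mathbf e+\tau(\mathbf s+\mathbf v)$, where $\mathbf s$ and $\mathbf v$ are those of $\mathbf a$. These are four smooth equations in the four transverse components of $\mathbf u^\pm$. At $\tau=0$ they read $\mathbf u^\pm=\bar{\mathbf u}^\pm$. The implicit function theorem gives a smooth solution $\mathbf a=\bar{\mathbf a}+O(\tau)$.

For $\tau>0$, the forces $\mathbf F^-=\mathbf e/\tau+\mathbf s$ and $\mathbf F^+=\mathbf F^-+\mathbf v$ satisfy (6). The angle between $\mathbf F^\pm$ and $\mathbf u^\pm$ is exactly the angle between $\mathbf e$ and $\bar{\mathbf u}^\pm$. The invariant $\mu^-=1/\tau+O(1)$ is continuous in $\tau$, so it takes every sufficiently large value. With $E^\pm:=\mathbf F^\pm\cdot\mathbf u^\pm$ we have $E^+-E^-=\varepsilon$, and (7) gives

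$$\frac{E^+}{E^-}=1+\frac{\bar\varepsilon}{\mu^-}+O\big((\mu^-)^{-2}\big),\qquad \mu^+=\mu^-+2\bar\xi-\bar\varepsilon+O(1/\mu^-). \tag{10}$$

*Step 3: iteration.* For $\mathbf a^*$ from Lemma 2(b), both joint accelerations make the same angle $\varphi<\pi/2$ with $\mathbf e$. Append one link to the seed, using $\bar{\mathbf u}^-=\mathbf e$ and taking $\bar{\mathbf u}^+$ from $\mathbf a^*$. This changes the angle from $0$ to $\varphi$, and changes $\mu$ by $O(1)$. Use $\bar{\mathbf a}=\mathbf a^*$ for every later link.

For $\mathbf a^*$ we have $2\xi-\varepsilon=b$ and $\varepsilon=\nu b$, where $b:=2\nu/(1+\nu)$. If $k_1$ is large, $\mu$ increases by between $b/2$ and $2b$ at each step. The construction therefore continues indefinitely, and $\mu_k\asymp k$. By (10),

$$\log(E_{k+1}/E_k)=\nu\log(\mu_{k+1}/\mu_k)+O(k^{-2}).$$

Hence $E_k\asymp k^\nu$ and $|\mathbf u_k|^2=E_k/(\mu_k\cos^2\varphi)\asymp k^{\nu-1}$, while $\mathbf a_1\neq\mathbf 0$ stays fixed. ∎

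Take $k=n-1$ in Lemma 4, and let link $n$ translate with acceleration $\mathbf u$. This proves the lower bound on $G_n$.

For $\Gamma_n$, cut the chain at joint $\lfloor n/2\rfloor$. Configure both halves by Lemma 4, with matrices $A,T$ and $A',T'$. Under the load $H_n^{1/2}\mathbf y'$ on link $n$, the accelerations minimize $\frac12E_n-\mathbf y'^TH_n^{1/2}\mathbf a_n$.

Every admissible acceleration is the energy-orthogonal sum of the minimizing extension of its value $\mathbf u$ at the cut and a remainder with value zero there. At the optimum, the remainder vanishes on the unloaded half and $(A+A')\mathbf u=T'^T\mathbf y'$. Therefore

$$\Pi_{1n}=T(A+A')^{-1}T'^T .$$

Let $\mathbf y,\mathbf y'$ be top left singular vectors of $T,T'$. Rotate the second half, together with its load, about the cut until $T'^T\mathbf y'$ points along $T^T\mathbf y$. Since $A+A'\preceq n\mathbf 1$,

$$\Gamma_n\ge\|T\|\,\|T'\|/n\ge n^{-\nu}/C .$$

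This completes cases (i) and (ii) of Theorem 1. ∎

## IV. Physical interpretation

A link can accelerate its joints along the joint line in two ways. It can translate, which is the part $\xi$. If its centre of mass is off the line, it can also rock, which is the part $\zeta$. Rocking costs energy but adds no axial momentum. The extremal chain uses translation for a fraction $\nu$ and rocking for the rest. Successive joint lines differ by angles of size $O(1/k)$, which convert the transverse rocking motion into axial acceleration that grows towards the tip.

Identical planar links cannot sustain this, because $\zeta$ is a fixed multiple of the change in transverse acceleration across the link and so telescopes. A ball joint lets the next link roll about its joint line, which removes the cancellation.

**Remark 1.** If $I$ is a scalar and $\mathbf g\perp\mathbf e$, then (3) gives $\beta=m|\mathbf g|^2/I$. For uniform solid spheres jointed at surface points $90^\circ$ apart, $\beta=5/4$ and $\nu=2/3$. Thus $G_n\asymp n^{1/6}$ and $\Gamma_n\asymp n^{-2/3}$. With antipodal joints, the same spheres give $G_n\asymp1$ and $\Gamma_n\asymp n^{-1}$.

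## V. Extension to unequal links

With a cruder exponent, the monotonicity formula has no error term and the links may differ. Let $\bar m_k$ be the total mass of links $1,\dots,k$.

**Theorem 2.** Consider a ball-jointed or planar chain. Suppose that $\hat\beta>0$ satisfies

$$m|\boldsymbol\omega\times(\mathbf p^\pm-\mathbf c)|^2\le\hat\beta\,\boldsymbol\omega^TI\boldsymbol\omega$$

for every link and every $\boldsymbol\omega$. Let $\hat\nu:=(1+\hat\beta)^{-1/2}$. Then, in every configuration and for $i\le k<j$,

$$\|\Pi_{ij}\|\le\left(\frac{\bar m_i}{\bar m_k}\cdot\frac{\bar m_n-\bar m_{j-1}}{\bar m_n-\bar m_k}\right)^{\hat\nu/2}.$$

*Proof.* For link $l\ge2$ of a tail, put $r^\pm:=|\mathbf F^\pm|$ and redefine

$$\xi:=\frac{r^+-r^-}m,\qquad \zeta:=\sqrt{\hat\beta\,\boldsymbol\omega^TI\boldsymbol\omega/m},\qquad \eta:=m(|\mathbf v|^2-\xi^2).$$

From $\mathbf F^+-\mathbf F^-=m\mathbf v$ we get $\eta\ge0$ and $\mathbf F^\pm\cdot\mathbf v=r^\pm\xi\pm\eta/2$. Since $|\mathbf u^\pm-\mathbf v|\le\zeta$,

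$$E_{l-1}\le r^-(\xi+\zeta),\qquad E_l-\eta\le r^+(\xi+\zeta).$$

For $x\in[\bar m_{l-1},\bar m_l]$, let $r(x)$ run linearly from $r^-$ to $r^+$, and let $E(x)$ run linearly from $E_{l-1}$ to $E_l-\eta$. Throughout the interval, $r'=\xi$, $E'=\xi^2+\zeta^2/\hat\beta$ and $E\le r(\xi+\zeta)$. With $\rho=r/x$, identity (8) gives

$$x^{\hat\nu}\frac{d}{dx}\Big[x^{-\hat\nu}\Big(E-\frac{r^2}{2x}\Big)\Big]=E'-\frac{\hat\nu E}x-\rho\xi+\frac{1+\hat\nu}2\rho^2\ge0 .$$

Restoring $\eta$ at the right endpoint only increases the bracket. Hence $\bar m_l^{-\hat\nu}\big(E_l-|\mathbf F_l|^2/(2\bar m_l)\big)$ is nondecreasing in $l$. As $|\mathbf F_l|^2\le\bar m_lE_l$, it follows that $E_i\le2(\bar m_i/\bar m_k)^{\hat\nu}E_k$. Apply this from both ends and use Lemma 1. ∎

## VI. Spatial hinges

The upper bounds in case (iii) are elementary. We know that $\Gamma_n\le\frac12$. Comparing a response with the rigid motion of the whole chain gives

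$$\varepsilon_1\le\sum_k\|\mathbf a_n\|_k^2\le Cn^3\|\mathbf a_n\|_n^2 .$$

We attain both orders by assembling chains from blocks of fixed length.

### A. Reference blocks

Hinge $k$ has origin $\mathbf o_k$ and unit direction $\mathbf z_k$, so that $S_k^T\mathbf f=\mathbf z_k\cdot\mathbf N(\mathbf o_k)$. The angle of hinge $k-1$ selects a unit vector $\mathbf x_k\perp\mathbf z_{k-1}$, and

$$\mathbf o_k=\mathbf o_{k-1}+d\,\mathbf z_{k-1}+\ell\,\mathbf x_k,\qquad \mathbf z_k=\cos\alpha\;\mathbf z_{k-1}+\sin\alpha\;\mathbf x_k\times\mathbf z_{k-1}.$$

We may assume $0<|\alpha|<\pi$. The norm $\|\mathbf a\|_k$ is equivalent to $|\boldsymbol\omega|+|\mathbf a(\mathbf o_k)|$, uniformly in the configuration.

Within a block we use local indices. The existing last link and its outgoing hinge have index $0$, and the new links are $1,\dots,L$. Put $\mathbf o_0=\mathbf 0$, and let $\mathbf e$ now denote a unit vector perpendicular to $\mathbf z_0$.

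A word $\sigma\in\{+,-\}^L$ defines a *reference block* by $\mathbf x_k=\sigma_k\mathbf e$. Let $\mathbf z^{(j)}$ be $\mathbf z_0$ rotated by $j\alpha$ about $\mathbf e$, and call $j_k:=\sigma_1+\dots+\sigma_k$ the level of hinge $k$. Then

$$\mathbf z_k=\mathbf z^{(j_k)},\qquad \mathbf o_k=d(\mathbf z_0+\dots+\mathbf z_{k-1})+\ell j_k\mathbf e .$$

Every $S_k$ therefore lies in the five-dimensional space $\mathcal S:=\{\mathbf a:\boldsymbol\omega\cdot\mathbf e=0\}$.

**Lemma 5.** There are $L$ and a finite set of words of length $L$ with the following properties.

(a) For each word, with $\mathbf a_0=\mathbf 0$, the linear map $(\ddot q_0,\dots,\ddot q_{L-1})\mapsto(\mathbf a_L,\sum_{k=1}^L\mathbf v_k)$ is onto $\mathcal S\times\mathbb R^3$.

(b) For each unit vector $\mathbf y\perp\mathbf e$, some word has $\mathbf o_L\cdot\mathbf y\ge3$.

*Proof.* We first show that, for the word $\sigma^\circ:=(+,+,+,-,-,-)$, the vectors $S_0,\dots,S_5$ span $\mathcal S$. Let a wrench annihilate them. Hinges $2$ and $4$ are parallel, and $\mathbf o_4-\mathbf o_2=d(\mathbf z_2+\mathbf z_3)$. Subtracting their equations gives $d\sin\alpha\;\mathbf F\cdot\mathbf e=0$, so $\mathbf F\perp\mathbf e$. The equations for hinges $0,\dots,3$ become

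$$\mathbf z^{(j)}\cdot\big(\mathbf N(\mathbf 0)+\ell j\,\mathbf F\times\mathbf e\big)=0,\qquad j=0,1,2,3 .$$

The left side is a linear combination of $\cos j\alpha$, $\sin j\alpha$, $j\cos j\alpha$ and $j\sin j\alpha$. Since $\sin\alpha\neq0$, these sequences are a basis of solutions of a fourth-order linear recurrence. Four consecutive zeros force all coefficients to vanish. Thus $\mathbf F=\mathbf 0$ and $\mathbf N\parallel\mathbf e$, which proves the spanning claim.

Fix an integer $j_{\max}\ge2\pi/|\alpha|$. For a large integer $\kappa$, take the words

$$\sigma^\circ\,(+)^j\,(+,-)^{\kappa-j}\,(-)^j\,\sigma^\circ,\qquad 0\le j\le j_{\max},$$

which have length $L=2\kappa+12$. In each, hinges $L-6,\dots,L-1$ are a translate of hinges $0,\dots,5$.

For (a), $\mathbf a_L$ can be any element of $\mathcal S$, by the spanning claim. Next, use the first six hinges to give link $6$ a pure translation $\mathbf w$, with joint accelerations linear in $\mathbf w$. Leave the next $2\kappa$ hinges idle, and cancel the translation with the last six. Then $\mathbf a_L=\mathbf 0$ and $\sum\mathbf v_k=2\kappa\mathbf w+O(|\mathbf w|)$, uniformly in $\kappa$. For large $\kappa$ this linear map of $\mathbf w$ is invertible.

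For (b), we have $\mathbf o_L=\kappa d(\mathbf z^{(j)}+\mathbf z^{(j+1)})+O(1)$, uniformly in $\kappa$. The vectors $d(\mathbf z^{(j)}+\mathbf z^{(j+1)})$ are nonzero and turn through a full circle in steps of $\alpha$. One of them makes an angle at most $|\alpha|/2<\pi/2$ with $\mathbf y$. So (b) holds for large $\kappa$. ∎

### B. Steering the transmitted wrench

**Lemma 6.** There is $\delta>0$ with the following property. Let $S_0^T\mathbf f=0$, let $\mathbf N:=\mathbf N(\mathbf o_0)\ne\mathbf 0$, and suppose $|\mathbf F|\le\delta|\mathbf N|$. Let $\mathbf y\perp\mathbf N$ be a unit vector.

(a) Some block has $(\mathbf o_L-\mathbf o_0)\cdot\mathbf y\ge2$ and $S_k^T\mathbf f=0$ for $0\le k\le L$. In this block, every $\mathbf a$ with $\mathbf f^T\mathbf a=0$ equals $\sum_{k<L}S_k\ddot q_k$ for some $\ddot{\mathbf q}$ with $|\ddot{\mathbf q}|\le C\|\mathbf a\|_0$.

(b) Suppose that link $0$ ends a tail with transmitted wrench $\mathbf f_0=\mathbf f$, and that $\|\mathbf a_0\|_0\le\delta|\mathbf N|$. For any $\mathbf w$ with $|\mathbf w|\le\delta|\mathbf N|$, the tail extends by a block with $(\mathbf o_L-\mathbf o_0)\cdot\mathbf y\ge2$ and

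$$\mathbf F_L=\mathbf F+\mathbf w,\qquad \max_k\|\mathbf a_k\|_k\le C(\|\mathbf a_0\|_0+|\mathbf w|),\qquad \|\mathbf a_L\|_L\le C\frac{E_L}{|\mathbf N_L|}.$$

Here $E_L$ is the energy of the whole extended tail, and $\mathbf N_L$ is the moment of $\mathbf f_L$ about $\mathbf o_L$.

*Proof.* After a rigid motion and a common scaling of forces and accelerations, $\mathbf o_0=\mathbf 0$, and $\mathbf z_0$ and $\mathbf N=\mathbf e$ are fixed orthonormal vectors. Choose a word by Lemma 5(b). There are finitely many words, so all constants below are uniform.

Regard $(\mathbf F,\mathbf a_0,\ddot{\mathbf q})$ as small parameters. Set $\mathbf a_k=\mathbf a_{k-1}+S_{k-1}\ddot q_{k-1}$ and $\mathbf f_k=\mathbf f_{k-1}+H_k\mathbf a_k$. For $k=1,\dots,L$ in turn, determine the angle of hinge $k-1$ from the equation $S_k^T\mathbf f_k=0$.

At zero parameters this equation is $\mathbf z_k\cdot\mathbf e=0$, which the reference block satisfies. Its derivative with respect to the angle is

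$$(\mathbf z_{k-1}\times\mathbf z_k)\cdot\mathbf e=\sigma_k\sin\alpha\ne0 .$$

The configuration is therefore a smooth function of the parameters near zero. By continuity, $\mathbf o_L\cdot\mathbf y\ge2$ there.

For (a), set $\mathbf a_0=\mathbf 0$ and $\ddot{\mathbf q}=\mathbf 0$, so that every $\mathbf f_k$ equals $\mathbf f$. The columns of $[S_0\cdots S_{L-1}]$ lie in the five-dimensional annihilator of $\mathbf f$. By Lemma 5(a) and continuity, the fifth singular value of this matrix stays bounded away from zero.

For (b), consider

$$\Psi(\mathbf F,\mathbf a_0,\ddot{\mathbf q}):=\big(\mathbf a_L(\mathbf o_L),\ \mathbf e\times\boldsymbol\omega_L,\ \mathbf F_L-\mathbf F\big)\in\mathbb R^3\times\mathbf e^\perp\times\mathbb R^3 .$$

At the origin all accelerations vanish, so changes of configuration do not contribute to the derivative of $\Psi$. By Lemma 5(a), its derivative in $\ddot{\mathbf q}$ is onto. Restrict $\ddot{\mathbf q}$ to an eight-dimensional subspace on which this derivative is invertible.

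The implicit function theorem solves $\Psi=(\mathbf 0,\mathbf 0,\mathbf w)$ with $\ddot{\mathbf q}$ smooth in $(\mathbf F,\mathbf a_0,\mathbf w)$. By uniqueness, $\ddot{\mathbf q}$ vanishes whenever $\mathbf a_0$ and $\mathbf w$ do. Hence $|\ddot{\mathbf q}|\le C(\|\mathbf a_0\|_0+|\mathbf w|)$, which bounds all the accelerations.

Finally, $\mathbf a_L$ is a rotation about the line through $\mathbf o_L$ with direction $\mathbf e$. So (2) gives $E_L=\mathbf N_L\cdot\boldsymbol\omega_L$. For small $\delta$ we have $\mathbf N_L\cdot\mathbf e\ge|\mathbf N_L|/2$, and the last estimate follows. ∎

### C. Coupling without decay

Let $\mathbf f$ be a unit force along a line $Z$. At distance $r$ from $Z$, its moment has norm $r$ and is perpendicular to the radial direction. Apply Lemma 6(a) with $\mathbf y$ pointing radially outwards or inwards. There are constants $r_*>0$ and $D$ such that, whenever $r\ge r_*$, a block can either increase or decrease $r$ by an amount in $[1,D]$, as we choose.

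Let $B:=\lceil(n-1)/L\rceil$, and define the target distances

$$\bar r_b:=r_*+D+1+\min(b,B-b),\qquad 0\le b\le B .$$

Place hinge $1$ with its origin at distance $r_0=\bar r_0$ and its axis radial, so that $S_1^T\mathbf f=0$. Append $B$ blocks, moving outwards when the current distance $r_b$ is at most $\bar r_b$ and inwards otherwise. Induction gives $|r_b-\bar r_b|\le D+1$. Keep the first $n$ links. Both end links are within a bounded distance of $Z$, so

$$|H_1^{-1/2}\mathbf f|\le C,\qquad |H_n^{-1/2}\mathbf f|\le C. \tag{11}$$

Every hinge annihilates $\mathbf f$, and therefore $J_1^T\mathbf f=J_n^T\mathbf f$. It follows that

$$\mathbf f^T\Omega_{1n}\mathbf f=\mathbf f^T\Omega_{nn}\mathbf f=\max\frac{(\mathbf f^T\mathbf a_n)^2}{E_n}, \tag{12}$$

where the maximum is over nonzero admissible accelerations.

We now choose a test acceleration. At each block boundary, give the link the rotation about its hinge origin with $\boldsymbol\omega=\mathbf N/|\mathbf N|^2$. This has $\mathbf f^T\mathbf a=1$ and norm $O(1/r_b)$. Differences of consecutive boundary accelerations are annihilated by $\mathbf f$. By Lemma 6(a), they can be realized admissibly with all accelerations in the block of size $O(1/r_b+1/r_{b+1})$. Then $\mathbf f^T\mathbf a_n=1$ and

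$$E_n\le C\sum_b r_b^{-2}\le C .$$

Equations (11) and (12) give $\Gamma_n\ge1/C$.

### D. Gain of order $n^{3/2}$

*Step 1: a seed.* Take $k+1$ links with all hinges perpendicular to $\mathbf e$, and apply the unit couple $\mathbf e$ to the last link. All links have the same value of $\boldsymbol\omega\cdot\mathbf e$, and by (2) this value is $E:=E_{k+1}>0$. In particular $\mathbf a_1\ne\mathbf 0$.

Each link has energy at least $E^2/C$. Hence $E\ge kE^2/C$, that is, $E\le C/k$. The first $k$ links form a tail whose last wrench differs from the couple by $H_{k+1}\mathbf a_{k+1}$. As $k\to\infty$, its last force, its last acceleration and its energy tend to zero, and its last moment tends to $\mathbf e$.

Fix a unit vector $\hat{\mathbf F}\perp\mathbf e$ and a small $\eta>0$. Choose $k$ so large that these four quantities are within $\eta^2$ of their limits. Apply Lemma 6(b) once with $\mathbf w=\eta\hat{\mathbf F}-\mathbf F$.

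From here on, the superscript $(b)$ marks values after $b$ further blocks, and $\gamma_b$ is the norm of the last link's acceleration there. With constants independent of $\eta$,

$$\mathbf F^{(0)}=\eta\hat{\mathbf F},\qquad \mathbf N^{(0)}=\mathbf e+O(\eta),\qquad E^{(0)}=O(\eta^2).$$

*Step 2: building up the moment.* Append $B\ge2$ blocks by Lemma 6(b). In each, take $\mathbf w=\eta^2B^{-1/2}\hat{\mathbf F}$ and take $\mathbf y$ along $\mathbf N^{(b)}\times\hat{\mathbf F}$. As long as the lemma applies,

$$\begin{aligned}
&\mathbf F^{(b)}=(\eta+\eta^2bB^{-1/2})\hat{\mathbf F},\qquad \gamma_b\le CE^{(b)}/|\mathbf N^{(b)}|,\\
&\mathbf N^{(b+1)}=\mathbf N^{(b)}+\mathbf F^{(b)}\times\boldsymbol\Delta_b+O(\gamma_b+|\mathbf w|),
\end{aligned}\tag{13}$$

where the block displacement $\boldsymbol\Delta_b$ satisfies $\boldsymbol\Delta_b\cdot\mathbf y\ge2$. We claim that, for small $\eta$ independent of $B$, the construction succeeds and

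$$E^{(b)}\le E^{(0)}+\eta^2,\qquad |\mathbf N^{(b)}|\ge\tfrac12+\sum_{i<b}|\mathbf F^{(i)}| \tag{14}$$

for $0\le b\le B$.

This is clear for $b=0$. Suppose it holds up to $b$. For $i\le b$ we then have $|\mathbf N^{(i)}|\ge\frac12+\eta i$, so

$$\gamma_i\le\frac{C\eta^2}{1+\eta i},\qquad |\mathbf F^{(i)}|\le2\eta|\mathbf N^{(i)}| .$$

The hypotheses of Lemma 6(b) therefore hold at boundary $b$. The cross product in (13) is perpendicular to $\hat{\mathbf F}$, which gives

$$|\hat{\mathbf F}\cdot\mathbf N^{(b)}|\le C(\eta+\eta^2b)\le C\eta|\mathbf N^{(b)}| .$$

Hence $|\mathbf N^{(b)}\times\hat{\mathbf F}|\ge\frac34|\mathbf N^{(b)}|$, and $\mathbf y$ is well defined. If $b<B$, projecting (13) onto the direction of $\mathbf N^{(b)}$ gives

$$|\mathbf N^{(b+1)}|\ge|\mathbf N^{(b)}|+\tfrac32|\mathbf F^{(b)}|-C\eta^2\ge|\mathbf N^{(b)}|+|\mathbf F^{(b)}| .$$

Moreover,

$$E^{(b+1)}-E^{(0)}\le C\sum_{i\le b}\big(\gamma_i^2+\eta^4/B\big)\le C\eta^3\le\eta^2 .$$

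This closes the induction.

*Step 3: conclusion.* Fix such an $\eta$. This fixes the seed, and with it $\mathbf a_1\neq\mathbf 0$. By (13) and (14), $|\mathbf N^{(B)}|\ge\eta^2B^{3/2}/4$, so $\gamma_B=O(B^{-3/2})$.

Append one more block with $\mathbf w=\mathbf 0$. All its accelerations are $O(B^{-3/2})$. For every large $n$, some $B\asymp n$ places link $n$ in this last block. Truncating there gives a response with $\|\mathbf a_1\|_1/\|\mathbf a_n\|_n\ge n^{3/2}/C$. This completes the proof of Theorem 1. ∎

## VII. Discussion and limitations

*Consequences for solvers.* The PV solver propagates a tip constraint $K$ to $K^A=KP^T$. When rows are measured in the inverse inertia norm of their link, $G_n$ is exactly the worst-case growth factor of this recursion. Theorem 1 also shows when the coupling between constraints on the two ends can be dropped from the inverse OSIM with a uniformly small error in that block. This is possible for long planar and ball-jointed chains, at the polynomial rate (4). It is impossible for the hinged chains of case (iii).

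*Limitations.* The results concern the instantaneous response of ideal rigid chains without rotor inertia. The extremal configurations may self-intersect. The lower bounds persist on open sets of configurations by continuity, but we do not estimate the size of those sets. The constants in Theorem 1 are not explicit, so the theorem does not say at what length the asymptotic behaviour becomes visible. Spatial hinged links with $\ell d\sin\alpha=0$ are not covered, and these include the usual pitch–yaw snake module.

## VIII. Conclusions and future work

### A. Conclusions

For the three families of identical links in Theorem 1, we determined the worst-case orders of the EFP and of the end-to-end inertial coupling. Planar chains obey the same laws as a straight string of point masses. Ball-jointed chains have an exponent that can be computed from a single link by (3). Generic hinged chains attain the energy bounds, so the regulator defined by Gauss' principle can amplify by a factor of order $n^{3/2}$.

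### B. Future work

The exponents for degenerate hinge geometries and for universal joints remain open. It would also be useful to know how joint limits and side branches change the laws.
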